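# A SPECTRAL THRESHOLD FOR THE EXACT MULTIDIMENSIONAL PENALTY DCA: COMPLEXITY BOUNDS AND UNDECIDABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact penalty DCA in which each constraint has its own uncapped penalty parameter and only the parameters of violated constraints are increased. Suppose that at every iterate any one violation can be reduced by a fixed fraction within the convex model, with side effects on the other constraints bounded by a nonnegative matrix $P$.

If the spectral radius of $P$ is less than one, then, in any Banach space and under standard boundedness assumptions, the primal-dual update keeps the parameters bounded and drives the violation to zero. For a modified update and a bounded objective, the number of iterations depends only logarithmically on the size of the parameters. On a system of $m$ quadratic equations this gives a fixed accuracy in $O(m^3)$ iterations, while any scalar penalty parameter requires $2^{\Omega(m)}$.

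The threshold is sharp. For piecewise affine problems with 18 constraints and spectral radius arbitrarily close to one, it is undecidable whether the method, with vertex solutions of its subproblems, finds a feasible point. Its successful runs admit no computable bound. This holds for *every* update of the above type that has a bounded growth factor and sends the parameter of a persistently violated constraint to infinity. For the primal-dual update with unit step, and with no restriction on $P$, two concave quadratic constraints already give undecidability.

*2020 Mathematics Subject Classification.* 90C26, 90C48, 90C60, 65K05.

*Key words and phrases.* DC optimization, DCA, exact penalty function, iteration complexity, undecidability.

## 1. Introduction

The DCA is a basic local search method for problems whose data are DC (Difference-of-Convex) functions; see the survey [16]. Nonconvex constraints are usually handled by an exact penalty function, and the behaviour of the method then depends on how the penalty parameter is updated [10]. For a single parameter there is a developed theory. Complexity estimates for exact penalty methods can be found in [6], and recent boundedness theorems under constraint qualifications in [3, 15].

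A natural alternative is to give each constraint its own parameter and to increase it only when that constraint is violated. This principle underlies several successful heuristics of discrete optimization [13, 17, 19]. Burachik, Kaya, and Price [5] derived such an update from duality, and it was analysed further in [9]. Both papers assume that the penalty function is minimized globally.

Dolgopolik [11] combined this update with the DCA for nonsmooth problems in Banach spaces. His convergence theorem relies on a prescribed upper bound $\tau_{\max}$ for the parameters and allows infeasible limit points. His examples suggest that individual parameters are useful when there are many constraints. They also exhibit *overcorrection*, that is, needless growth of the parameters. Three questions thus remain. When can the upper bound be removed? Do individual parameters give a provable advantage? Can a better rule of the same type keep overcorrection under control?

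The goal of this paper is to answer these questions in terms of one number. We introduce a matrix $P$ that bounds the damage done to the other constraints when one constraint is repaired at an iterate. Let $r(P)$ be its spectral radius.

If $r(P)<1$, the upper bound can be removed, provided the objective is bounded below, the violations are bounded, and the step sizes lie between positive constants (Theorem 3.2). For a multiplicative update with a sufficiently small growth factor we bound each parameter explicitly. If the objective is bounded, we also obtain a complexity estimate in which these bounds appear only under a logarithm (Theorem 3.3). In estimates such as those of [6], the penalty parameter enters polynomially. The condition $r(P)<1$ covers uniformly regular smooth equations, as well as nonsmooth triangular systems such as discrete-time dynamics. On one triangular system, individual parameters are exponentially faster than any scalar parameter (Example 6.3).

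For $r(P)>1$, however close to one, the method can simulate an arbitrary computer program (Theorem 4.5). The same problem works for all rules that change only the parameters of violated constraints, have growth factor at most a given $\rho$, and do not neglect a persistently violated constraint. The subproblems are linear programs, assumed to be solved at a vertex. For each such rule, success is undecidable and overcorrection has no computable bound. Yet a scalar parameter equal to 7 solves these problems in one step. For the rule of [5, 11] with unit step, undecidability occurs already with two smooth constraints (Theorem 5.1).

Several of our tools are known. The positive results use standard facts on nonnegative matrices [2], and the scalar lower bound adapts Jarre's analysis [14] of Nesterov's Chebyshev–Rosenbrock function. Counter machines [18] have been used to prove undecidability for piecewise affine systems [4] and queueing systems [12], and learning dynamics in games are known to be Turing complete [1]. Section 5 uses arithmetic coding in the manner of Minsky [18] and Conway [7]. The new difficulties are that penalty parameters never decrease, that every step must be a descent step, and that in Section 4 the increments are not under our control.

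The negative results concern specially built problems with exact data, and they say nothing about typical instances. We do not treat the case $r(P)=1$.

The paper is organized as follows. The method and the matrix $P$ are introduced in Section 2. Sections 3 and 4 deal with the two sides of the threshold. Section 5 is devoted to two quadratic constraints, and Section 6 contains examples.

## 2. Exact penalty DCA and the repair condition

Let $X$ be a real Banach space and $A\subseteq X$ a nonempty closed convex set. Consider the problem

$$
\text{minimize } f_0(x)\quad\text{subject to}\quad f_i(x)\le0,\ i\in\mathcal I,\quad f_j(x)=0,\ j\in\mathcal E,\quad x\in A. \tag{$\mathcal P$}
$$

Here $\mathcal I$ and $\mathcal E$ partition $\{1,\dots,m\}$, and $f_k=g_k-h_k$ with $g_k,h_k\colon X\to\mathbb R$ convex and continuous.

**Assumption 2.1.** The value $f_*=\inf_A f_0$ is finite.

Put $\psi_i=\max\{f_i,0\}$ for $i\in\mathcal I$ and $\psi_j=|f_j|$ for $j\in\mathcal E$. For $\tau=(\tau^{(1)},\dots,\tau^{(m)})$ with positive entries, define

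$$
\psi=(\psi_1,\dots,\psi_m),\qquad \varphi=\sum_k\psi_k,\qquad \Psi_\tau=f_0+\langle\tau,\psi\rangle .
$$

Inequalities between vectors are coordinate-wise, and $\mathbf 1=(1,\dots,1)$.

For $y\in A$, let $V$ be a collection of subgradients $v_k\in\partial h_k(y)$, $0\le k\le m$, and $w_j\in\partial g_j(y)$, $j\in\mathcal E$. Suppressing the dependence on $(y,V)$, set

$$
\begin{aligned}
\hat f_k(x)&=g_k(x)-h_k(y)-\langle v_k,x-y\rangle,\\
\hat\psi_i(x)&=\max\{\hat f_i(x),0\},\quad i\in\mathcal I,\\
\hat\psi_j(x)&=\max\{\hat f_j(x),\,h_j(x)-g_j(y)-\langle w_j,x-y\rangle\},\quad j\in\mathcal E.
\end{aligned}
$$

The convex function $M_\tau(\cdot,y,V)=\hat f_0+\langle\tau,\hat\psi\rangle$ majorizes $\Psi_\tau$ and agrees with it at $y$. Up to an additive constant, it is the model used in [11]. The decrease that it offers is

$$
\Delta_\tau(y,V)=\Psi_\tau(y)-\inf_{x\in A}M_\tau(x,y,V)\in[0,\Psi_\tau(y)-f_*].
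$$

A feasible point $y$ is called *critical* if $\Delta_\tau(y,V)=0$ for some $\tau$ and $V$. This is equivalent to the definition in terms of multipliers [11, Lemma 4.2].

> **Algorithmic Pattern 1.**
>
> **Initialization.** Choose $x_0\in A$ and subgradients $V_0$ at $x_0$. Put $\tau_0=\mathbf 1$ and $n=0$.
>
> **Main Step.** With $\Delta_n=\Delta_{\tau_n}(x_n,V_n)$, find $x_{n+1}\in A$ such that
> $$M_{\tau_n}(x_{n+1},x_n,V_n)\le\Psi_{\tau_n}(x_n)-\Delta_n/2,$$
> and choose subgradients $V_{n+1}$ at $x_{n+1}$.
>
> **Penalty Update.** Choose $\tau_{n+1}\ge\tau_n$, increase $n$ by one, and repeat the Main Step.

Any exact minimizer of the model is acceptable in the Main Step. In all cases

$$
\Psi_{\tau_n}(x_{n+1})\le\Psi_{\tau_n}(x_n)-\Delta_n/2. \tag{2.1}
$$

We call the penalty parameter *scalar* if $\tau_n=c_n\mathbf 1$ for all $n$. The *primal-dual update* of [5, 11], with the upper bound removed, is

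$$
\tau_{n+1}=\tau_n+\gamma_n\psi(x_{n+1}),\qquad\gamma_n>0. \tag{2.2}
$$

**Definition 2.2.** Let $\sigma\in(0,1]$ and $b\in\mathbb R^m_+$, and let $P$ be a nonnegative $m\times m$ matrix with zero diagonal. The *repair condition* with data $(\sigma,P,b)$ holds at $y\in A$ if for every $V$ and every $i\in\{1,\dots,m\}$ there exists $x\in A$ such that

$$
\begin{aligned}
\hat\psi_i(x)&\le(1-\sigma)\psi_i(y),\\
\hat\psi_j(x)&\le\psi_j(y)+\sigma P_{ij}\psi_i(y)\quad\text{for } j\ne i,\\
\hat f_0(x)&\le f_0(y)+\sigma b^{(i)}\psi_i(y).
\end{aligned}
$$

**Remark 2.3.** For a satisfied constraint one can take $x=y$. Violated constraints are repaired one at a time, and a repair may violate other constraints. Multiplying the constraints by positive numbers replaces $P$ with a similar matrix, so $r(P)$ does not depend on their scaling.

Substituting the point $x$ from Definition 2.2 into the model gives

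$$
\Delta_\tau(y,V)\ge\sigma\,\psi_i(y)\,(\tau-P\tau-b)^{(i)}\qquad\text{for all } i \text{ and } \tau. \tag{2.3}
$$

## 3. Convergence analysis below the threshold

Throughout this section we assume that the repair condition holds at all iterates with the same data, and that $r:=r(P)<1$.

**Lemma 3.1.** *If $\{\tau_n\}$ is bounded, $\Delta_n\to0$, and $\varphi(x_n)\to0$, then every limit point of $\{x_n\}$ is feasible and critical.*

*Proof.* The monotone sequence $\{\tau_n\}$ has a limit $\tau_*$. Let $x_{n_s}\to x_*$. Then $x_*$ is feasible by continuity. Subdifferentials of continuous convex functions are locally bounded, so a subnet of $\{V_{n_s}\}$ converges weak\* to some $V_*$. Passing to the limit in the subgradient inequalities shows that $V_*$ consists of subgradients at $x_*$. For each $x\in A$, we pass to the limit in $M_{\tau_n}(x,x_n,V_n)\ge\Psi_{\tau_n}(x_n)-\Delta_n$ and obtain $\Delta_{\tau_*}(x_*,V_*)=0$. □

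**Theorem 3.2.** *Let update (2.2) be used with $0<\underline\gamma\le\gamma_n\le\overline\gamma$, and let $\{\psi(x_n)\}$ be bounded. Then $\{\tau_n\}$ is bounded, the series $\sum\varphi(x_n)$ and $\sum\Delta_n$ converge, and all limit points of $\{x_n\}$ are feasible and critical.*

*Proof.* Let $\psi(x_n)\le R\mathbf 1$ for all $n$. An update increases the value of the penalty function by at most $R\|\tau_{n+1}-\tau_n\|_1$. Hence (2.1) gives

$$
\frac12\sum_{n=0}^N\Delta_n\le\Psi_{\tau_0}(x_0)-f_*+R\|\tau_N\|_1. \tag{3.1}
$$

Choose $s\in(r,1)$ and put $\pi=\sum_{l\ge0}s^{-l}P^l\mathbf 1$. Then $\pi\ge\mathbf 1$ and $P\pi\le s\pi$. Let $t_n=\max_k\tau_n^{(k)}/\pi^{(k)}$, and suppose that $t_n\to\infty$. If $n$ is large and $k$ attains this maximum, then

$$
(\tau_n-P\tau_n-b)^{(k)}\ge(1-s)t_n\pi^{(k)}-b^{(k)}\ge\frac{1-s}{2}\,t_n
$$

and

$$
\overline\gamma\,\psi_k(x_n)\ge\tau_n^{(k)}-\tau_{n-1}^{(k)}\ge t_n-t_{n-1}.
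$$

By (2.3),

$$
\Delta_n\ge\frac{\sigma(1-s)}{4\overline\gamma}\,(t_n^2-t_{n-1}^2).
$$

Thus the left-hand side of (3.1) grows at least quadratically in $t_N$, while the right-hand side grows at most linearly. This contradiction shows that $\{\tau_n\}$ is bounded. The two series converge by (2.2) and (3.1), and Lemma 3.1 applies. □

Update (2.2) increases parameters even while the method is making good progress, and it builds up large parameters slowly. We replace it with the following rule, where $\delta>0$:

$$
\tau_{n+1}^{(k)}=
\begin{cases}
(1+\delta)\tau_n^{(k)},&\text{if }\Delta_{\tau_n}(x_{n+1},V_{n+1})<\delta\,\tau_n^{(k)}\psi_k(x_{n+1}),\\
\tau_n^{(k)},&\text{otherwise.}
\end{cases}\tag{3.2}
$$

If no parameter changes, the convex problem solved for this test is the one needed in the next Main Step.

**Theorem 3.3.** *Let update (3.2) be used with $0<\delta\le\sigma(1-r)/4$. Put*

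$$
\kappa=\frac{1+\delta}{1-\delta/\sigma},\qquad
\overline\tau=(I-\kappa P)^{-1}(\mathbf 1+\kappa b),\qquad
S=\sum_{k=1}^m\ln\overline\tau^{(k)}.
$$

*Then the following statements hold true:*

(1) *$\tau_n\le\overline\tau$ for all $n$, and $\tau_n$ changes at most $2S/\delta$ times;*

(2) *$\varphi(x_n)\to0$, and all limit points of $\{x_n\}$ are feasible and critical;*

(3) *if $\omega=\sup_Af_0-f_*$ is finite, then for every $\varepsilon>0$ the inequalities $\varphi(x_n)\le\varepsilon$ and $\Delta_n\le\varepsilon$ hold for some*

$$
n\le2+\frac{4m}{\delta}\Big(1+\frac\omega\varepsilon\Big)\Big(S+\ln\max\Big\{1,\frac{\Psi_{\tau_0}(x_0)-f_*}{\varepsilon}\Big\}\Big).
$$

*Proof.* 1. With $\theta=(1-r)/4$ one has $\kappa r\le(1+\theta)(1-4\theta)/(1-\theta)<1$. Hence $(I-\kappa P)^{-1}$ exists and is nonnegative, and

$$
\overline\tau=\mathbf 1+\kappa(P\overline\tau+b)\ge\tau_0 .
$$

Suppose that $\tau_n\le\overline\tau$ and that the $k$-th parameter is increased. Then $\psi_k(x_{n+1})>0$, and (2.3) and (3.2) give $(1-\delta/\sigma)\tau_n^{(k)}<(P\tau_n+b)^{(k)}$. Consequently,

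$$
\tau_{n+1}^{(k)}\le\kappa(P\overline\tau+b)^{(k)}\le\overline\tau^{(k)}.
$$

This proves the first claim by induction. The second follows because each change increases $\sum_k\ln\tau_n^{(k)}$ by at least $\ln(1+\delta)\ge\delta/2$.

2. Put $\Pi_n=\langle\tau_n,\psi(x_n)\rangle\ge\varphi(x_n)$. By (3.2),

$$
\Delta_n\ge\delta\,\Pi_n/m\qquad\text{whenever }\tau_n=\tau_{n-1}. \tag{3.3}
$$

The parameters are eventually constant, so $\Delta_n\to0$ by (2.1). It remains to apply (3.3) and Lemma 3.1.

3. Put $G_n=\Psi_{\tau_n}(x_n)-f_*$ and $\eta_n=\max\{\Delta_n,\Pi_n\}$. Then $\eta_n\le G_n\le\omega+\eta_n$. With $\lambda_n=\max_k\tau_{n+1}^{(k)}/\tau_n^{(k)}$ we have

$$
G_{n+1}\le\lambda_n(G_n-\Delta_n/2),\qquad\prod_n\lambda_n\le e^S.
$$

Suppose that $\eta_n>\varepsilon$ for all $n\le N$. At least $N-1-2S/\delta$ indices $n\in\{1,\dots,N-1\}$ satisfy $\tau_n=\tau_{n-1}$. For each of them (3.3) yields

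$$
\Delta_n\ge\frac{\delta\eta_n}{m}\ge\frac{\delta G_n}{m(1+\omega/\varepsilon)}.
$$

Therefore

$$
\varepsilon<G_N\le G_0\exp\Big(S-\frac{\delta(N-1-2S/\delta)}{2m(1+\omega/\varepsilon)}\Big).
$$

Solving this inequality for $N$ gives the required bound on the first index with $\eta_n\le\varepsilon$. □

## 4. Undecidability above the threshold

In this section $A$ is a simplex and all subproblems are linear programs.

**Definition 4.1.** Let $\rho>1$. A run of Algorithmic Pattern 1 is *$\rho$-admissible* if, for all $n$:

- $x_{n+1}$ is a vertex of $A$ that minimizes $M_{\tau_n}(\cdot,x_n,V_n)$ on $A$;
- $\tau_n\le\tau_{n+1}\le\rho\tau_n$;
- $\tau_{n+1}^{(k)}=\tau_n^{(k)}$ whenever $\psi_k(x_{n+1})=0$.

The run is *fair* if $\tau_n^{(k)}\to\infty$ for every $k$ such that $\liminf_n\psi_k(x_n)>0$.

Nothing else is assumed about the increments. They may be random or depend on the whole history of the run.

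A *two-counter machine* is a finite program acting on two nonnegative integers $n_1,n_2$, initially zero. An instruction increments a counter, or branches on whether a counter is zero and decrements it if it is not, or stops. It is undecidable whether such a machine halts [18, Ch. 14]. We encode the counters by $\nu=2^{n_1}3^{n_2}$. One step then multiplies $\nu$ by one of $1,2,3,\frac12,\frac13$. This multiplier and the next instruction are determined by the current instruction and $\nu \bmod 6$.

Fix $\rho>1$ and a rational $\alpha\in(1,2]$. Group the indices $1,\dots,18$ into the pairs $\{1,2\},\dots,\{17,18\}$, and let $k'$ denote the partner of $k$. We pass from machines to optimization problems through the following intermediate model.

**Definition 4.2.** A *raising program* is a finite list of instructions, with initial instruction $q_0$. It acts on numbers $\tau^{(3)},\dots,\tau^{(18)}$, initially equal to 1. Each instruction $q$ has one of three forms.

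- *Raise $k$.* Replace $\tau^{(k)}$ with an arbitrary number from $[\alpha\tau^{(k')},\ \rho\max\{\tau^{(k)},\alpha\tau^{(k')}\}]$ and go to $q^+$.
- *Compare $k$ with $l\ne k$.* Go to $q^+$ if $\tau^{(k)}>\tau^{(l)}$, to $q^-\ne q^+$ if $\tau^{(k)}<\tau^{(l)}$, and to either in case of equality.
- *Stop.*

A raising program has many executions. We first show that its outcome can be made independent of the arbitrary choices. An integer will be stored as the height of a tower of exponentials, since taking logarithms damps multiplicative errors.

**Lemma 4.3.** *From a two-counter machine $\mathcal M$ one can compute a raising program with the following properties. Every execution simulates $\mathcal M$ step by step and stops if and only if $\mathcal M$ halts. Each simulated step takes finitely many instructions and multiplies $\tau^{(3)}$ by at least $\alpha$.*

*Proof.* Bounded integers can be stored in the label of the current instruction, and we do so freely.

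1. *Inexact counters.* Fix an integer $C\ge1+\ln\rho/\ln\alpha$, so that $C\ge2$. For odd $k\ge3$, call $\ln\tau^{(k)}/(2\ln\alpha)$ the level of the pair $\{k,k'\}$. The sequence "raise $k'$, raise $k$" preserves the inequality $\tau^{(k')}\le\tau^{(k)}$ and multiplies $\tau^{(k)}$ by a number from $[\alpha^2,\rho^2\alpha^2]$. Thus it increases the level by a number from $[1,C]$.

Split the eight levels into four couples and take differences. This gives real variables $Z_1,Z_2,Y,W$, initially zero, where the level of $\{3,4\}$ enters $Z_1$ with the plus sign. Each variable can be incremented or decremented by an uncontrolled amount from $[1,C]$. Its sign can be tested, with an arbitrary answer at zero.

Call a variable *empty* if it lies in $[-C,0]$. To *drain* it is to decrement it for as long as the test answers "positive". Draining a variable with value $z\ge-C$ leaves it empty, and the number $N$ of passes satisfies

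$$
z/C\le N\le\max\{z,0\}+1. \tag{4.1}
$$

We decrement only while draining, so all variables remain at least $-C$.

2. *Scaling.* Let $Z\in\{Z_1,Z_2\}$ and let $W$ be empty. For rational $\lambda>0$, the procedure $\mathrm{Scale}_\lambda(Z)$ drains $Z$ in $N$ passes, incrementing $W$ a total of $\lfloor\lambda N\rfloor$ times. It then drains $W$, incrementing $Z$ once per pass. It can record whether $N$ exceeded a fixed number. By (4.1), it turns $z\ge0$ into a value $\tilde z$ with

$$
\lambda z/C^2-2C\le\tilde z\le C^2\lambda(z+1)+C.
$$

Put $\Lambda=4C^2$. There is a positive integer $H$ such that

$$
\frac{\lambda z}{2C^2}\le\tilde z\le2C^2\lambda z\qquad\text{for } z\ge H,\quad\lambda\in\{1,\Lambda,1/\Lambda\}.
$$

For such $z$, the procedure $\mathrm{Scale}_\Lambda$ multiplies the value, and $\mathrm{Scale}_{1/\Lambda}$ divides it, by a number from $[2,8C^4]$.

3. *Exponential and logarithm.* The next two procedures begin and end with $Y$ and $W$ empty.

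The procedure $\mathrm{Exp}(Z)$ drains $Z$, incrementing $Y$ once per pass. It then increments $Z$ exactly $H+C$ times, so that $H\le Z\le C(H+C)$. Finally it drains $Y$, calling $\mathrm{Scale}_\Lambda(Z)$ once per pass. For large $z$, the number of these calls lies between two positive constant multiples of $z$.

The procedure $\mathrm{Log}(Z)$ repeats "increment $Y$, call $\mathrm{Scale}_{1/\Lambda}(Z)$" until a call has $N\le H$. By (4.1), a call with $N>H$ has argument at least $H$, and a call with $N\le H$ has argument at most $CH$. Hence the loop ends, and for large $z$ the number of rounds lies between two positive constant multiples of $\ln z$. The procedure then drains $Z$. Finally it drains $Y$, incrementing $Z$ once per pass.

It follows that there is an integer $K\ge2C$, depending only on $C$, such that for $z\ge K$ the results satisfy

$$
\begin{aligned}
\mathrm{Scale}_1&:\quad z/K\le\tilde z\le Kz,\\
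\mathrm{Exp}&:\quad z/K\le\ln\tilde z\le Kz,\\
\mathrm{Log}&:\quad (\ln z)/K\le\tilde z\le K\ln z.
\end{aligned}
$$

4. *Exact storage.* Put $R=2K^2$ and choose an integer $B$ such that

$$
B\ge\max\{RK^2,\,2K\ln(RK)\},\qquad e^{B/K}>CR(RKB+1).
$$

To *write* an integer $\nu\ge0$ into an empty $Z$, increment $Z$ exactly $B+C$ times, obtaining $z_0\in[B,KB]$. Then call $\mathrm{Exp}(Z)$ exactly $\nu$ times. This produces values $z_1,\dots,z_\nu\ge e^{B/K}\ge B$.

To *read* $Z$, repeat the following round. Call $\mathrm{Scale}_1(Z)$. If $N\le RKB+1$, drain $Z$ and finish. Otherwise call $\mathrm{Log}(Z)$ and report one unit.

We claim that exactly $\nu$ units are reported. Suppose that a round begins with

$$
z_j/R\le Z\le Rz_j, \tag{4.2}
$$

as the first round does with $j=\nu$. If $j=0$, then $N\le RKB+1$ and reading finishes. If $j\ge1$, then $N\ge z_j/(CR)>RKB+1$, so a unit is reported. In this case $\mathrm{Log}$ is applied to a value from $[z_j/(RK),RKz_j]$. This value is at least $K$, and its logarithm lies in

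$$
\big[z_{j-1}/K-\ln(RK),\ Kz_{j-1}+\ln(RK)\big]\subseteq\big[z_{j-1}/(2K),\ 2Kz_{j-1}\big].
$$

Hence the next round begins with (4.2) for $j-1$. The claim follows by induction.

5. *Simulation.* Since $Y$ and $W$ are empty between calls, reading one of $Z_1,Z_2$ can be interleaved with writing the other. Begin by writing $\nu=1$ into $Z_1$. To simulate a step of $\mathcal M$, read $Z_1$ while writing $\nu$ into $Z_2$, and record $\nu\bmod6$. This determines the next instruction and the multiplier $\lambda$. Then read $Z_2$ while writing $\lambda\nu$ into $Z_1$. Writing increments $Z_1$, so it multiplies $\tau^{(3)}$ by at least $\alpha^2$. □

Next we make the DCA execute a raising program. The first two constraints will be violated alternately. The growth of their parameters pays for the steps that violate the remaining constraints.

**Lemma 4.4.** *From a raising program one can compute a problem $(\mathcal P)$ with rational data, in which $A$ is a simplex, $f_0$ is linear, and there are 18 concave piecewise affine inequality constraints, with $g_k=0$ and $h_k=-f_k$ for $k\ge1$. One can also compute vertices $x_0,x_*$ of $A$ such that:*

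(1) *all $h_k$ are differentiable at the vertices, and the repair condition holds at all vertices with common data satisfying $r(P)=\alpha$;*

(2) *$x_*$ is the only feasible point. With a scalar parameter and exact vertex solutions, the method stays at $x_0$ until it moves to $x_*$, and it does so at the latest when $c_n>6$;*

(3) *every $\rho$-admissible run from $x_0$ traces an initial part of an execution of the program, spending at least one iteration on each instruction. It can reach $x_*$ only from a stop instruction, and then it stays there. If the run is fair, it completes every instruction that it begins, and it reaches $x_*$ if the execution stops.*

*Proof.* Put $\beta=(\alpha-1)/(\alpha+1)\in(0,\frac13]$, so that $(1+\beta)/(1-\beta)=\alpha$.

*Vertices.* Let $A$ be the standard simplex whose vertices, the unit coordinate vectors, are labelled $x_0$, $x_*$, and, for $p\in\{1,2\}$:

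- $s_{q,p}$ for every instruction $q$;
- $u_{q,p}$ for every instruction $q$ other than a stop;
- $d_{q,p}$ for every raise instruction $q$.

Call $p$ the *phase* of the vertex. The vertex $x_0$ has phase 1, and $x_*$ has no phase. Put $f_0(x)=g_0(x)=2\langle x_*,x\rangle$ and $h_0=0$.

Define $e_k(a)\in\{0,1\}$ for each vertex $a$ as follows. For $p\in\{1,2\}$, let $e_p(a)=1$ exactly when $a$ has phase $p$. For $k\ge3$, let $e_k(a)=1$ exactly when $a=u_{q,p}$ and $q$ is "raise $k$".

For each $k$ we shall partition the vertices into blocks $\Gamma$ and choose vectors $c_{k,\Gamma}$ such that

$$
c_{k,\Gamma}(a)=e_k(a)\ \text{ for }a\in\Gamma,\qquad e_k(a)<c_{k,\Gamma}(a)\le2\ \text{ for }a\notin\Gamma. \tag{4.3}
$$

We then put $f_k(x)=\min_\Gamma\langle c_{k,\Gamma},x\rangle$. At a vertex $y\in\Gamma$ only the piece $\Gamma$ is active. Thus $h_k$ is differentiable at $y$, $\psi_k(y)=e_k(y)$, and $\hat\psi_k=\langle c_{k,\Gamma},\cdot\rangle$ on $A$. Every entry $c_{k,\Gamma}(a)$ with $a\notin\Gamma$ equals 2 unless it is specified below.

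*Constraints 1 and 2.* These share the following blocks, to which we assign successors.

| Block | Successors |
|---|---|
| $\{x_0\}$ | $s_{q_0,2}$ |
| $\{s_{q,p}\}$ | $u_{q,p'}$, or $x_*$ if $q$ is a stop |
| $\{u_{q,p}\}$, $q$ a comparison | $s_{q^+,p'}$ and $s_{q^-,p'}$ |
| $\{u_{q,p},d_{q,p}\}$, $q$ a raise | $u_{q,p'}$ and $s_{q^+,p'}$ |
| $\{x_*\}$ | none |

If $\Gamma$ has phase $p$ and $a$ is one of its successors, put $c_{p,\Gamma}(a)=\beta$ and $c_{p',\Gamma}(a)=1+\beta$. In addition, put $c_{1,\{x_0\}}(x_*)=c_{2,\{x_0\}}(x_*)=\beta$.

*Constraints $k\ge3$.* Say that "raise $k$" involves $k$ and $k'$, and that "compare $k$ with $l$" involves $k$ and $l$. The blocks of constraint $k$ are the sets $U_q=\{u_{q,1},u_{q,2}\}$ for the instructions $q$ involving $k$, and one block containing all other vertices. For $p=1,2$ we specify the following entries.

- If $q$ is "raise $k$", then $c_{k,U_q}(a)=\beta$ and $c_{k',U_q}(a)=1+\beta$ for $a\in\{d_{q,p},s_{q^+,p}\}$.
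- If $q$ is "compare $k$ with $l$", then $c_{k,U_q}(s_{q^+,p})=c_{l,U_q}(s_{q^-,p})=1$.

All these choices satisfy (4.3).

*Proof of (1).* Take $\sigma=1-\beta$. At a vertex of phase $p$, constraint $p$ is repaired by any successor. There $\hat\psi_p=1-\sigma$ and $\hat\psi_{p'}=\sigma\alpha$, while $\hat f_0$ and all other $\hat\psi_k$ are at most 2. A violated constraint $k\ge3$ is repaired by passing from $u_{q,p}$ to $d_{q,p}$. This gives $\hat\psi_k=1-\sigma$ and $\hat\psi_{k'}=\sigma\alpha$, and changes nothing else.

So one can take $P_{kk'}=\alpha$ for all $k$, $P_{pk}=b^{(p)}=2/\sigma$ for $p\le2<k$, and all other entries zero. The matrix $P$ is block triangular, and each diagonal block has eigenvalues $\pm\alpha$.

*Proof of (2).* Since $f_k(x)\ge\langle e_k,x\rangle$ on $A$ and $f_k(x_*)=0$, the only feasible point is $x_*$. Call the value of the current model at a vertex its *cost*. From $x_0$, with $\tau=c\mathbf 1$, the costs of $x_0$, $s_{q_0,2}$, and $x_*$ are $c$, $(1+2\beta)c$, and $2+2\beta c$. All other costs are at least $4c$. It remains to note that $2+2\beta c<c$ for $c>6$.

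*Proof of (3).* Let $y$ be the current vertex. Call the contribution of constraints 1 and 2 to a cost its *first part*, and that of the other constraints its *second part*. Call a vertex *legal* if it belongs to the block of $y$ in the table or is a successor of this block.

If $y=x_*$, staying costs 2 and any move costs at least 4. Hence the run stays at $x_*$.

Suppose that $y$ violates only one constraint $p\in\{1,2\}$. Staying costs $\tau^{(p)}$, whereas an illegal vertex costs at least $2\tau^{(1)}+2\tau^{(2)}$. The only exception is the move from $x_0$ to $x_*$. But $\tau^{(2)}=1$ during the initial stay at $x_0$, so this move costs more than the move to $s_{q_0,2}$. No legal move returns to $x_0$. Thus only legal vertices are chosen.

While the run stays at $y$, only $\tau^{(p)}$ changes, and its coefficient in the cost of a successor is $\beta<1$. A fair run therefore leaves $y$. Its destination is determined as follows.

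- From $x_0$ or $s_{q,p}$ it goes to the unique successor.
- Let $y=u_{q,p}$, where $q$ compares $k$ with $l$. The two successors have equal first parts. Their second parts are $\tau^{(k)}+2\tau^{(l)}$ for $s_{q^+,p'}$ and $2\tau^{(k)}+\tau^{(l)}$ for $s_{q^-,p'}$. So the comparison is performed correctly.
- Let $y=d_{q,p}$. The vertices $u_{q,p}$ and $u_{q,p'}$ have the same first parts as $y$ and $s_{q^+,p'}$ respectively, but larger second parts. So the run goes to $s_{q^+,p'}$.

It remains to consider $y=u_{q,p}$, where $q$ is "raise $k$". An illegal vertex lies outside $U_q$. Compared with $s_{q^+,p'}$, it has a larger first part and no smaller second part, so it is never chosen. The legal vertices form two couples with equal first parts,

$$
(u_{q,p},\,d_{q,p})\qquad\text{and}\qquad(u_{q,p'},\,s_{q^+,p'}).
$$

In each couple the second parts are $\tau^{(k)}$ and $\beta\tau^{(k)}+(1+\beta)\tau^{(k')}$. Hence the run can remain in $U_q$ only if $\tau^{(k)}\le\alpha\tau^{(k')}$, and it can leave only if $\tau^{(k)}\ge\alpha\tau^{(k')}$.

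Among $\tau^{(3)},\dots,\tau^{(18)}$, only $\tau^{(k)}$ changes while the run is in $U_q$. Constraint $k$ is violated throughout, so a fair run leaves $U_q$. Before its last update in $U_q$, the parameter $\tau^{(k)}$ either still had its old value or was at most $\alpha\tau^{(k')}$. Its final value therefore lies in the interval of Definition 4.2. □

Now we can prove the main result of this section.

**Theorem 4.5.** *Fix $\rho>1$ and a rational $\alpha\in(1,2]$. From a two-counter machine $\mathcal M$ one can compute a problem with 18 constraints, of the form described in Lemma 4.4 and with properties (1) and (2) of that lemma, for which the following statements hold true.*

(1) *If a $\rho$-admissible run from $x_0$ reaches $x_*$ at iteration $n$, then $\mathcal M$ halts after some number $T\le n$ of steps, and $\tau_n^{(3)}\ge\alpha^T$.*

(2) *If $\mathcal M$ halts, then every fair $\rho$-admissible run from $x_0$ reaches $x_*$ and has bounded parameters.*

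(3) *If $\mathcal M$ does not halt, then every such run has unbounded parameters and satisfies $\varphi(x_n)\ge1$ for all $n$.*

*Proof.* Apply Lemma 4.4 to the program of Lemma 4.3. A run that reaches $x_*$ has traced a complete execution, which gives (1). A fair run traces an entire execution. If $\mathcal M$ halts, this run ends at $x_*$, where the parameters no longer change. Otherwise it simulates infinitely many steps, so $\tau_n^{(3)}\to\infty$. It then visits only vertices that have a phase, and $\varphi\ge1$ at these vertices. □

**Corollary 4.6.** *Consider any update rule whose runs on these problems are fair and $\rho$-admissible. It is undecidable whether the method finds a feasible point, and also whether its parameters stay bounded. No computable function of the problem data bounds the number of iterations, or the final parameters, on the problems that the method solves.*

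*Proof.* A decision procedure would decide halting. Either bound would give a computable bound on the halting time of $\mathcal M$, which would also decide halting. □

**Remark 4.7.** (i) On these problems $\psi(x_n)\in\{0,1\}^{18}$. For a suitable $\rho$, the corollary therefore covers (2.2) with each choice of $\gamma_n$ proposed in [11, Remark 3.1]. It also covers multiplication of the violated parameters by a fixed factor. Both rules remain fair if updates are skipped whenever $\varphi$ decreases by a fixed factor, which is one of the remedies for overcorrection suggested in [11, Example 5.3].

(ii) Truncating the parameters at a level $\tau_{\max}\ge1$ preserves admissibility. By Theorem 4.5(1), no computable choice of $\tau_{\max}$ lets the truncated method solve all those problems in this family that the untruncated method solves.

## 5. Problems with two quadratic constraints

When the increments are known, the construction can be made smooth and the number of constraints can be reduced to two.

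**Theorem 5.1.** *From a two-counter machine $\mathcal M$ one can compute a feasible problem with rational data and a starting point with the following properties. The set $A$ is a simplex. The objective and the two inequality constraints are concave quadratic functions, with $g_k=0$. The method with exact minimization and update (2.2) with $\gamma_n\equiv1$ has a unique run. This run reaches a feasible point if $\mathcal M$ halts. Otherwise $\varphi(x_n)=1$ for all $n$.*

*Proof.* By duplicating instructions, we may assume that none passes control to itself. For a non-stop instruction $q$ and $j\in\{0,\dots,5\}$, let $q[j]$ and $\lambda_{q,j}$ be the next instruction and the multiplier when $\nu\equiv-j\pmod 6$.

The vertices of the standard simplex $A$ are $s_q$, of phase 1, for all $q$; $d_{q,j}$, of phase 2, for non-stop $q$; and $x_*$. Draw arcs $s_q\to d_{q,j}\to s_{q[j]}$, and an arc $s_q\to x_*$ if $q$ is a stop. No two vertices are joined in both directions. Let $e_p$ be the indicator vector of phase $p$.

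Let $L\ge25$ be a power of 25 and put $K=L-1$. For symmetric matrices $E_0,E_1,E_2$ with zero diagonals, define

$$
Q_k(x)=\tfrac12\big(1-|x|^2-\langle E_kx,x\rangle\big),\qquad f_0=2KQ_0,\qquad f_p=\langle e_p,\cdot\rangle+Q_p\quad(p=1,2).
$$

Suppose that all absolute row sums of the $E_k$ are less than 1. Then each $Q_k$ is concave. On $A$ it equals $\frac12\sum_{a\ne c}(1-E_k(a,c))x^{(a)}x^{(c)}$, so it is nonnegative and vanishes only at the vertices. Thus $x_*$ is the only feasible point, and the models are affine on $A$. At a vertex $y$ of phase $p$, the cost of a vertex $a\ne y$ minus the cost of staying is

$$
D(y,a)=2K\big(1-E_0(y,a)\big)+\sum_{k=1}^2\tau^{(k)}\big(e_k(a)+1-E_k(y,a)\big)-\tau^{(p)}. \tag{5.1}
$$

Let the $E_k$ vanish on pairs not joined by an arc. Write $t_p=\tau^{(p)}+K$ and $\xi=6t_1-Lt_2$. We define the remaining entries by requiring, identically in $\tau$,

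$$
\begin{aligned}
D(s_q,d_{q,j})&=-\frac2L\Big(\xi+\frac12+\frac{j\xi-j^2/2}{L}\Big),\\
D(d_{q,j},s_{q[j]})&=\frac13\Big(6t_1-j-\frac{t_2+1/2}{\lambda_{q,j}L}\Big),\\
D(s_q,x_*)&=\tau^{(2)}+2K-\frac{\tau^{(1)}+1/2}{L}.
\end{aligned}
$$

Comparison with (5.1) shows that in these three cases $(E_1,E_2)$ equals

$$
\Big(\frac{12}L\Big(1+\frac jL\Big),\,-\frac{2j}L\Big),\qquad\Big(0,\,\frac1{3\lambda_{q,j}L}\Big),\qquad\Big(\frac1L,\,0\Big).
$$

In the first two cases $|E_0-(E_1+E_2)/2|\le1/K$, and in the third $E_0=1/(4KL)$. All entries are $O(1/L)$, so we can compute an $L$ for which the row sum condition holds.

If $y$ has phase $p$ and $y\to a$ is not an arc, then $E_p(y,a)\le0$, and hence $D(y,a)>0$. Every move from $x_*$ also has positive cost. So the run moves only along arcs.

Start at $s_{q_0}$, where $q_0$ is the initial instruction. Then $t_1=t_2=L$ and $\xi<0$. Suppose in general that the run is at $s_q$, with $q$ not a stop, that $\xi<0$, and that $t_2=\mu$ is the code $\nu$ times a power of $L$. Since $L\equiv1\pmod6$, we have $\mu\equiv\nu\pmod 6$.

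While $\xi\le-1$, all $D(s_q,d_{q,j})$ are positive. The run stays at $s_q$, and $\xi$ grows by 6 per iteration. Its first nonnegative value lies in $\{0,\dots,5\}$ and is congruent to $-\nu$ modulo 6. At that moment $D(s_q,d_{q,j})$ has a unique minimum, which is negative, at $j=\xi$. The run moves to $d_{q,j}$, with $6t_1-j=L\mu$.

Now $t_1$ is frozen and $t_2$ takes the values $\mu+1,\mu+2,\dots$. The number $D(d_{q,j},s_{q[j]})$ is positive until $t_2$ reaches the integer $\lambda_{q,j}L^2\mu$, where it becomes negative. The run then moves to $s_{q[j]}$. After the update,

$$
\xi=L\mu+j+6-\lambda_{q,j}L^3\mu<0.
$$

Thus one step of $\mathcal M$ has been simulated.

Finally, if $q$ is a stop, then $D(s_q,x_*)$ is never zero and eventually becomes negative, so the run moves to $x_*$. □

**Remark 5.2.** One constraint does not suffice for such a theorem. With a single parameter, each comparison of two costs is the sign of an affine function of $\tau$, and this sign is constant beyond a computable level. From then on the method iterates a fixed map on a finite set of vertices, and its outcome is decidable.

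## 6. Illustrative examples

We give two classes of problems to which Section 3 applies, and then compare individual and scalar parameters.

**Example 6.1.** Let $A=X$ and $\mathcal I=\emptyset$, and let all $g_k,h_k$ have $L$-Lipschitz derivatives. Suppose that at each iterate $y$ one has $\psi(y)\le R\mathbf 1$ and $\|f_0'(y)\|\le R$. Suppose also that there are vectors $d_i$ with $\|d_i\|\le R$, $f_i'(y)d_i=1$, and $f_j'(y)d_i=0$ for all other constraints $j$.

Take $x=y-2\sigma f_i(y)d_i$, where $\sigma\le\frac12$ and $2LR^3\sigma\le1$. Then

$$
\hat\psi_j(x)\le|f_j(y)+f_j'(y)(x-y)|+2LR^3\sigma^2\psi_i(y)\qquad\text{for all } j.
$$

Hence the repair condition holds with $P_{ij}=2LR^3\sigma$ for $j\ne i$ and $b^{(i)}=2R^2+1$. For small $\sigma$ one has $r(P)<1$.

**Example 6.2.** Let $x=(u,\xi_1,\dots,\xi_m)$, where $u$ ranges over a closed convex subset of a Banach space and each $\xi_i$ ranges over a closed interval $I_i$. Consider the constraints

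$$
\xi_i=F_i(u,\xi_1,\dots,\xi_{i-1}),\qquad i=1,\dots,m.
$$

Suppose that $F_i=F_i^+-F_i^-$ is DC and maps $A$ into $I_i$. Put $g_i=\xi_i+F_i^-$ and $h_i=F_i^+$. Such systems describe discrete-time nonsmooth dynamics and feedforward neural networks; see [8] for exact penalization in the latter setting.

Assume that all subgradients of $F_i^\pm$, $g_0$, and $h_0$ on $A$ have $\xi$-components of modulus at most $L$. Replacing $\xi_i$ with the value of $F_i$ makes $\hat\psi_i$ zero and leaves $\hat\psi_j$ unchanged for $j<i$. It increases $\hat f_0$ and each $\hat\psi_j$, $j>i$, by at most $2L\psi_i$. Thus the repair condition holds on all of $A$, with $\sigma=1$ and $r(P)=0$.

For $\delta=\frac14$, Theorem 3.3 gives

$$
\overline\tau^{(k)}=(1+10L/3)^{m-k+1},\qquad S\le m^2\ln(1+4L).
$$

For a bounded objective, the iteration bound is therefore polynomial in $m$, although the bounds on the parameters are exponential.

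**Example 6.3.** Let $A=[-2,2]^m$, $g_0=h_0=0$, and $F(t)=t^2-2$. Consider the following scaled version of the Chebyshev–Rosenbrock equations [14]:

$$
\frac{x^{(1)}-2}{32}=0,\qquad x^{(k)}-F(x^{(k-1)})=0,\quad k=2,\dots,m. \tag{6.1}
$$

Take $h_1=0$ and $h_k(x)=(x^{(k-1)})^2$ for $k\ge2$. Start at $x_0=(-2,2,\dots,2)$, where $\varphi(x_0)=\frac18$.

**Proposition 6.4.** *For system (6.1), update (3.2) with $\delta=\frac14$ achieves $\varphi(x_n)\le\varepsilon$ within $O(m^3+m\ln(1/\varepsilon))$ iterations for every $\varepsilon\in(0,1)$. With any sequence of scalar parameters, at least $2^{\lfloor(m-1)/2\rfloor}$ iterations are needed to achieve $\varphi(x_n)\le\frac1{64}$.*

*Proof.* The repairs of Example 6.2 give $\sigma=1$, $b=0$, $P_{12}=128$, and $P_{k,k+1}=4$ for $k\ge2$, with all other entries zero. Hence $S=O(m^2)$ and $\omega=0$, and Theorem 3.3 proves the first statement.

Now let the parameter be scalar, and let $\varphi(x_N)\le\frac1{64}$. The model is convex and majorizes $c_n\varphi$, so $\varphi\le\varphi(x_n)$ on the segment $[x_n,x_{n+1}]$. Thus $\varphi\le\frac18$ on the whole polygonal path from $x_0$ to $x_N$. Since $F$ is 4-Lipschitz on $[-2,2]$, along this path

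$$
\big|x^{(k+2)}-F(F(x^{(k)}))\big|\le\psi_{k+2}(x)+4\psi_{k+1}(x)\le\tfrac12. \tag{6.2}
$$

Say that a coordinate makes $\ell$ *crossings* if at $\ell+1$ successive points of the path it lies alternately in $[-2,-\frac32]$ and $[\frac32,2]$. The first coordinate makes a crossing, because $x_N^{(1)}\ge\frac32$.

During each crossing, $x^{(k)}$ passes successively through $\mp\sqrt2$, $0$, and $\pm\sqrt2$. At these values $F\circ F$ equals $-2$, $2$, and $-2$. By (6.2), $x^{(k+2)}$ makes at least twice as many crossings as $x^{(k)}$. Some coordinate therefore makes $2^{\lfloor(m-1)/2\rfloor}$ crossings. Each coordinate is monotone on each of the $N$ segments, so it makes at most $N$ crossings. □
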